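\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Detectability in Mobile Target Search: A Simple Proof for the Equalizing Target and a Counterexample for General Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the $\alpha$-detectability criterion of Zhang, Liang and Liu for homogeneous searchers subject to false alarms and missed detections. The criterion is stated for all target strategies, and its proof reduces to a target that equalizes the prior belief. We show that the statement for all targets is false: on a $2\times2$ grid satisfying every hypothesis, the target can prevent detection forever. Against the equalizing target, we give a simple proof of almost sure detection under the original inequalities, for initial beliefs strictly between $0$ and $1$. Gibbs' inequality replaces the computation of the belief drift, and one explicit sequence of reports leads to detection. When at least two areas are searched and at least two are not, the proof also locates the threshold for detecting this target.
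\end{abstract}

\section{Introduction}

A searcher whose sensors raise false alarms cannot stop at the first positive report. It has to accumulate evidence, and a mobile target keeps dispersing that evidence. Whether such a search ever ends is therefore a basic question in surveillance and rescue.

Zhang, Liang and Liu \cite{ZLL} formalized this question as $\alpha$-detectability in a game where each area carries its own Bernoulli belief. Their Theorem~1 is a qualitative recurrence criterion. Their main result, Theorem~2, gives explicit inequalities for homogeneous searchers. Its proof takes the target that equalizes the prior as the worst case, computes the expected drift of the average belief, and applies the Borel--Cantelli lemma to obtain an error-free observation at a suitable time. In related work, Ziavras et al.\ \cite{Ziavras} prove convergence in the presence of false alarms by likelihood-ratio martingales, for a stationary target and a normalized Bayesian filter. We know of no other proof or correction of the criterion in \cite{ZLL}.

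However, that criterion cannot be proved at its stated strength, because the equalizing target is not the worst case. We therefore prove it for the equalizing target, the case that the original argument analyzes. The main contributions are as follows. Initial beliefs lie in $(0,1)$ throughout.
\begin{itemize}
\item We prove almost sure detection of the equalizing target under the inequalities of \cite[Theorem~2]{ZLL}, including all equality cases and sensors without false alarms or without missed detections (Theorem~\ref{thm_homo}). The proof uses no binomial drift computation, no equilibrium and no lemma of \cite{ZLL}.
\item We recover \cite[Theorem~1]{ZLL} in full from a one-line counting bound (Theorem~\ref{thm_general}).
\item We disprove \cite[Theorem~2]{ZLL} as stated (Proposition~\ref{prop_false}). We also show that its hypotheses do not make the given strategy succeed when the searchers equalize their prior regardless of the target's motion (Proposition~\ref{prop_drift}).
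\end{itemize}

The scalar belief process and the final error-free observation come from \cite{ZLL}. That a positive mean logarithmic growth rate prevents convergence to a boundary is the invasibility principle of population dynamics \cite{CE}, also familiar for random interval maps \cite{GH}. Reaching a prescribed interval by composing two maps near a common fixed point is an idea used by Ilyashenko \cite{Ily}; see \cite[Proposition~2.1]{GH}. We prove the forms we need directly.

Section~\ref{sec-pre} collects the probabilistic tools and Section~\ref{sec-pf} describes the model. Section~\ref{sec-det} proves the detection results, Section~\ref{sec-ex} gives the counterexamples, and Section~\ref{sec-con} concludes.

\textbf{Notations:} The binary entropy is $h(p)=-p\log_2p-(1-p)\log_2(1-p)$, and $\log$ is the natural logarithm. The $k$-th iterate of a map $f$ is $f^k$. We abbreviate ``almost surely'' to a.s.

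\section{Preliminaries}\label{sec-pre}

We use two textbook facts. Gibbs' inequality says that
$$D(Q\|P)=\mathbb E_Q\log\frac{dQ}{dP}>0$$
for distinct laws $Q\ll P$ on a finite set. The strong law for martingales \cite{Durrett} says that
$$\frac1t\sum_{s=1}^t\big(X_s-\mathbb E[X_s|\mathcal F_{s-1}]\big)\to0\quad\text{a.s.}$$
for a uniformly bounded sequence $X_s$ adapted to a filtration $\{\mathcal F_s\}$. The following standard bound takes the place of the conditional Borel--Cantelli lemma.

\begin{lemma}\label{lem_count}
For every stopping time $\tau$ and integer $n\geq1$,
$$\sum_{t\geq1}\mathbb P(t\leq\tau<t+n\,|\,\mathcal F_{t-1})<\infty\quad\text{a.s.}$$
\end{lemma}

\noindent\textbf{Proof.} At most $n$ of these events occur, so the sum has expectation at most $n$. \hfill$\square$

\section{Problem Formulations}\label{sec-pf}

In this section, we recall the model and the criterion of \cite{ZLL}.

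\subsection{Mobile Target Search}

A target occupies an area $w_t$ of a grid $\mathcal A$ with $N$ areas. At each step the target and the searchers move simultaneously, with independent randomization. Each searcher then reports on every area within its sensing radius in the $L^\infty$-norm. Given the past and the current positions, the reports are independent. A report is positive with probability $p_d$ at $w_t$ and with probability $p_f$ elsewhere. Let $\mathcal C_t$ be the set of searched areas, and let $\mathcal F_t$ be the history of positions and reports up to time $t$.

\begin{assumption}\label{as1}
Every searcher satisfies $0\leq p_f<p_d\leq1$.
\end{assumption}

Each area has a prior belief $b_a(t)$, and these beliefs need not sum to one. We take $b(0)\in(0,1)^{\mathcal A}$. Some such restriction is needed, since the zero vector never changes. Let $\ell_a(t)\in[0,\infty]$ be the likelihood ratio, occupied versus empty, of the reports on $a$, with $\ell_a(t)=1$ for $a\notin\mathcal C_t$. Bayes' rule gives the posterior
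$$
\tilde b_a(t)=\phi_{\ell_a(t)}(b_a(t)),\qquad \phi_\ell(x)=\frac{\ell x}{1-x+\ell x},\qquad \phi_\infty(x)=1.
$$

The target's mixed strategy $\pi_t$ is a law on the displacements within its mobility radius, and may depend on the beliefs so far. Restricting $\pi_t$ to the feasible moves from each area and renormalizing gives a transition matrix $T_t$. The target moves according to $T_t$, and the new prior is
\begin{equation}\label{eq_predict}
b(t)=\tilde b(t-1)T_t.
\end{equation}

\begin{definition}[$\alpha$-detectability \cite{ZLL}]
Let $\mathcal B_d$ be the set of vectors $b$ with $\max_ah(b_a)\leq\alpha$ and exactly one entry above $1/2$, and let $\tau=\inf\{t:\tilde b(t)\in\mathcal B_d\}$. A search strategy is $\alpha$-detectable if $\tau<\infty$ a.s.\ against every target strategy. The game is $\alpha$-detectable if it has such a strategy.
\end{definition}

\subsection{The Homogeneous Criterion}

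Write $\rho_t=\mathbb P(w_t\in\mathcal C_t|\mathcal F_{t-1})$ for the coverage probability under a search strategy $\sigma$.

\begin{assumption}\label{as2}
(a) All searchers have the same $p_d$ and $p_f$. At each step exactly $C$ areas are searched, each by $\lambda$ searchers. (b) Against every target, $\rho_t\geq\rho>0$ a.s.\ for all $t$.
\end{assumption}

For $\alpha\in(0,1)$, let $\delta\in(0,1/2)$ solve $h(\delta)=\alpha$. Detection then means that one posterior is at least $1-\delta$ and all the others are at most $\delta$. Put
$$
c=\frac CN,\qquad R=\Big(\frac{p_d}{p_f}\Big)^\lambda,\qquad q=\Big(\frac{1-p_d}{1-p_f}\Big)^\lambda,\qquad L=\frac{1-\delta}{\delta R+1-\delta},
$$
with $R=\infty$ and $L=0$ if $p_f=0$. Then $q\leq\ell_a(t)\leq R$, and for $x\in(0,1)$,
\begin{equation}\label{eq_L}
\phi_R(x)\geq1-\delta\iff x\geq L.
\end{equation}
In this notation, \cite[Theorem~2]{ZLL} asserts that the game is $\alpha$-detectable whenever Assumptions~\ref{as1} and~\ref{as2} hold and
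\begin{equation}\label{eq_crit}
L\leq\frac\rho C\leq\frac{\rho\delta}{\delta q+1-\delta},\qquad \alpha\geq h(\rho/C).
\end{equation}

The argument in \cite{ZLL} analyzes the target whose motion makes all entries of the prior equal. The only transition matrix that does this for every posterior has all entries $1/N$, as one sees by applying it to unit vectors. We call the target that always uses this matrix the \emph{equalizing target}. As in \cite{ZLL}, it is admitted as an idealized opponent, also in Assumption~\ref{as2}(b), even if the mobility radius is too small to realize it. The assertion thus splits into two problems.

\textit{Problem 1 (equalizing target)}: Does \eqref{eq_crit} guarantee detection of the equalizing target?

\textit{Problem 2 (general targets)}: Does this guarantee extend to all target strategies?

\section{Detectability}\label{sec-det}

In this section, we first treat the qualitative criterion and then answer Problem~1 affirmatively.

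\subsection{$\alpha$-Detectability Analysis: General Cases}

The following is \cite[Theorem~1]{ZLL}, without the requirement that $\sigma$ be an equilibrium.

\begin{theorem}\label{thm_general}
If a search strategy $\sigma$ satisfies $\sum_{t\geq1}\mathbb P(\tilde b(t)\in\mathcal B_d|\mathcal F_{t-1})=\infty$ a.s.\ against every target strategy, then $\sigma$ and the game are $\alpha$-detectable.
\end{theorem}

\noindent\textbf{Proof.} On $\{\tau\geq t\}\in\mathcal F_{t-1}$, the $t$-th term equals $\mathbb P(\tau=t|\mathcal F_{t-1})$. By Lemma~\ref{lem_count} with $n=1$, the series is a.s.\ finite on $\{\tau=\infty\}$, so this event is null. \hfill$\square$

\subsection{$\alpha$-Detectability Analysis: Homogeneous Agents}

Against the equalizing target, $w_t$ is uniform and independent of $\mathcal C_t$ given the past, so $\rho_t=c$. Hence the following condition holds automatically, and it is all that we use about this target.

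\begin{assumption}\label{as3}
For $t\geq1$, every area has prior $x_t=\frac1N\sum_a\tilde b_a(t-1)$. Moreover, $\rho_t\geq c$ a.s., with equality if $p_d=1$.
\end{assumption}

The belief now obeys the scalar recursion
\begin{equation}\label{eq_rec}
x_{t+1}=\frac1N\sum_{a}\phi_{\ell_a(t)}(x_t).
\end{equation}
Almost surely $\ell_{w_t}(t)>0$, and $\ell_a(t)<\infty$ for $a\neq w_t$. Thus $x_t\in(0,1)$ for all $t$ when $N\geq2$. We first show that the belief does not escape to the endpoints.

\begin{lemma}\label{lem_return}
Suppose Assumptions~\ref{as1}, \ref{as2}(a) and~\ref{as3} hold with $C\geq2$. Then $(x_t)$ a.s.\ has a limit point in $(0,1)$.
\end{lemma}

\noindent\textbf{Proof.}
The ratio $\ell_{w_t}(t)$ ranges over finitely many positive values, so by \eqref{eq_rec} the sequence cannot jump from near $1$ to near $0$. It therefore suffices to exclude $x_t\to0$ and $x_t\to1$. As $x_t$ tends to $0$ or to $1$, the factors $x_{t+1}/x_t$ and $(1-x_{t+1})/(1-x_t)$ approach, respectively,
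$$
Z_t=\frac1N\sum_a\ell_a(t),\qquad W_t=\frac1N\sum_a\frac1{\ell_a(t)}.
$$
Both are a.s.\ positive and range over a fixed finite set.

These factors are themselves likelihood ratios. Let $P_j$, with expectation $E_j$, be the law of the reports when $j$ uniformly chosen searched areas are occupied and the rest are empty. As functions of the reports,
$$
Z=1-c+c\,\frac{dP_1}{dP_0}\quad(\text{if }p_f>0),\qquad
W=1-c+c\,\frac{dP_{C-1}}{dP_C}\quad(\text{if }p_d<1).
$$
Both are symmetric in the searched areas. Positive reports increase $Z$ and decrease $W$, so $E_j\log Z$ is nondecreasing in $j$ and $E_j\log W$ is nonincreasing. Using $\rho_t\geq c$ and $C-1\geq1$, and omitting terms of weight zero, we obtain
\begin{align*}
\mathbb E[\log Z_t|\mathcal F_{t-1}]&\geq(1-c)E_0\log Z+cE_1\log Z=D\big((1-c)P_0+cP_1\,\|\,P_0\big)>0,\\
\mathbb E[\log W_t|\mathcal F_{t-1}]&\geq(1-c)E_C\log W+cE_{C-1}\log W=D\big((1-c)P_C+cP_{C-1}\,\|\,P_C\big)>0.
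\end{align*}
If $p_f=0$, then $Z_t=\infty$ with conditional probability at least $cp_d^\lambda$. If $p_d=1$, then $W_t=\infty$ with conditional probability at least $(1-p_f)^\lambda$. Replace the value $\infty$ by a sufficiently large constant. In all cases, both conditional means are then at least some constant $\gamma>0$.

On $\{x_t\to0\}$ we eventually have $\log x_{t+1}\geq\log x_t+\log Z_t-\gamma/2$. The strong law then gives $\log x_t\to+\infty$, which is impossible. The same argument with $1-x_t$ and $W_t$ excludes $x_t\to1$.
\hfill$\square$

Next we show that, away from the endpoints, detection is always a bounded number of steps away.

\begin{lemma}\label{lem_steer}
Suppose Assumptions~\ref{as1}, \ref{as2}(a) and~\ref{as3} hold and $L\leq\delta$. If $L=\delta$, suppose also that $N=C$, or that $N=C+1$ and $p_d=1$. Then for every compact $K\subset(0,1)$ there are $n\geq1$ and $\eta>0$ such that, for all $t\geq1$,
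$$\mathbb P(t\leq\tau<t+n\,|\,\mathcal F_{t-1})\geq\eta\quad\text{on }\{\tau\geq t,\ x_t\in K\}.$$
\end{lemma}

\noindent\textbf{Proof.}
We use three kinds of steps.
\begin{itemize}
\item In an \emph{up step}, all reports are positive and the prior $x$ becomes $g(x)=(1-c)x+c\phi_R(x)>x$. Its conditional probability is at least $p_f^{\lambda C}$. We use it only if $p_f>0$.
\item In a \emph{down step}, all reports are negative and $x$ becomes $f(x)=(1-c)x+c\phi_q(x)<x$. Its conditional probability is at least $(1-p_d)^{\lambda C}$, and equals $(1-c)(1-p_f)^{\lambda C}$ if $p_d=1$. We use it only if $p_d<1$ or $c<1$.
\item In a \emph{clean step}, the target is covered and all reports are correct. Its conditional probability is at least $cp_d^\lambda(1-p_f)^{\lambda(C-1)}$. By \eqref{eq_L}, it yields detection if $L\leq x\leq\delta$. When $c=1$, it suffices that $x\geq L$ and $f(x)\leq\delta$.
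\end{itemize}
It is enough to reach detection from each $x\in K$ in a bounded number of such steps. Since $f^k\to0$ and $g^k\to1$ uniformly on compact subsets of $(0,1)$, three boundary cases are immediate.
\begin{itemize}
\item If $c=1$, go up while $x<L$, then go down while $f(x)>\delta$, and take a clean step. The down steps preserve $x\geq L$ because $L\leq\delta$.
\item If $c<1$ and $p_f=0$, go down until $x\leq\delta$, and take a clean step.
\item If $N=C+1$, $p_d=1$ and $p_f>0$, go up until $x\geq1-\delta$. One down step then leaves posterior $x$ in the unsearched area and $0$ elsewhere.
\end{itemize}

In the remaining case, $c<1$ and $0<L<\delta$. We show that each $x\in(0,1)$ is sent into $(L,\delta)$ by some composition of $f$ and $g$. By continuity and compactness, finitely many compositions then serve all of $K$, and a clean step finishes the proof.

Write $o(y)=y/(1-y)$. For $(\psi,\ell)=(f,q)$ or $(g,R)$, $y\in(0,1)$ and $\omega=1/(1-y+\ell y)$,
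\begin{equation}\label{eq_odds}
\frac{o(\psi(y))}{o(y)}=\frac{1-c+c\omega\ell}{1-c+c\omega}<1-c+c\ell=\psi'(0),
\end{equation}
where the inequality rearranges to $c(1-c)(\ell-1)(1-\omega)>0$. Since $0<f'(0)<1<g'(0)$, the numbers $i\log f'(0)+j\log g'(0)$ with integers $i,j\geq1$ either include $0$ or are dense in $\mathbb R$. Choose $H=f^i\circ g^j$ with $L/\delta<H'(0)\leq1$. By \eqref{eq_odds}, $H(y)<y$ on $(0,1)$. Hence $y_s=H^s(x)$ decreases to $0$, and eventually $y_{s+1}/y_s>L/\delta$.

The map $g$ is an increasing bijection of $(0,1)$, and the intervals $(l_k,r_k)=g^{-k}((L,\delta))$ tend to $0$. Since $g(y)/y$ is decreasing, $l_k/r_k\leq L/\delta$. For large $k$, the sequence $(y_s)$ therefore cannot jump over $(l_k,r_k)$. Thus some $y_s$ lies in this interval, and $g^k(H^s(x))\in(L,\delta)$.
\hfill$\square$

The two lemmas give the main result. Its second part concerns searchers who replace \eqref{eq_predict} by the equalized prior whatever the target does.

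\begin{theorem}\label{thm_homo}
Suppose a search strategy $\sigma$ satisfies Assumptions~\ref{as1} and~\ref{as2}, and \eqref{eq_crit} holds.
\begin{enumerate}\renewcommand\labelenumi{(\roman{enumi})}
\item Against the equalizing target, $\tau<\infty$ a.s.
\item If $\alpha>h(\rho/C)$, then $\tau<\infty$ a.s.\ against every target for which Assumption~\ref{as3} holds.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.}
The upper bound on $\rho/C$ in \eqref{eq_crit} says that $\delta\geq1/(C+1-q)$. Since $\delta<1/2$, this forces $C\geq2$. Thus $\rho/C\leq1/2$, and $h(\delta)\geq h(\rho/C)$ gives $L\leq\rho/C\leq\delta$. In (ii) the last inequality is strict. In (i) we have $\rho\leq c$, so $L=\delta$ implies
$$\frac1{C+1-q}\leq\delta=L\leq\frac1N.$$
Then $N=C$, or $N=C+1$ and $p_d=1$. Hence Lemmas~\ref{lem_return} and~\ref{lem_steer} apply in both parts.

By Lemmas~\ref{lem_count} and~\ref{lem_steer}, a.s.\ on $\{\tau=\infty\}$ the sequence $(x_t)$ visits each interval $[1/k,1-1/k]$ only finitely often. By Lemma~\ref{lem_return}, this has probability zero.
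\hfill$\square$

\begin{remark}
Lemma~\ref{lem_return} replaces the drift computation of \cite{ZLL}. Lemma~\ref{lem_steer} supplies a step that is missing there: that argument selects times with $x_t\in[\rho/C,1/C]$, but then bounds the unsearched areas using $x_t\leq\rho/C$.
\end{remark}

The proof also identifies the threshold for the equalizing target.

\begin{corollary}
Suppose Assumptions~\ref{as1} and~\ref{as2}(a) hold with $2\leq C\leq N-2$, and the target is equalizing. If $(p_d/p_f)^\lambda>((1-\delta)/\delta)^2$, then $\tau<\infty$ a.s. If the reverse strict inequality holds, then a.s.\ no detection occurs at any time $t\geq1$.
\end{corollary}

\noindent\textbf{Proof.}
The two inequalities are equivalent to $L<\delta$ and $L>\delta$. In the first case, the last paragraph of the preceding proof applies. For the second, detection requires $x_t\geq L$ by \eqref{eq_L}. It also requires $x_t\leq\delta$, because two unsearched areas have posterior $x_t$.
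\hfill$\square$

\section{Counterexamples}\label{sec-ex}

In this section, we answer Problem~2 negatively and explain the coverage condition in Assumption~\ref{as3}.

\subsection{Failure for General Targets}

\begin{proposition}\label{prop_false}
There is a game that satisfies Assumptions~\ref{as1} and~\ref{as2}, satisfies \eqref{eq_crit} with strict inequalities, and is not $\alpha$-detectable.
\end{proposition}

\noindent\textbf{Proof.}
Take a $2\times2$ grid, one searcher of sensing radius $1$, a target of mobility $1$, and $b_a(0)=1/2$. Every search strategy covers the whole grid, so $C=N=4$ and $\lambda=\rho=1$. Let
$$p_d=0.4,\qquad p_f=0.05,\qquad\delta=0.3.$$
Then $R=8$ and $q=12/19$, and \eqref{eq_crit} reads $\frac7{31}<\frac14<\frac{57}{169}$ and $h(0.3)>h(0.25)$.

Put $I=[\frac7{31},\frac{19}{47}]$, and note that $\phi_R(\frac7{31})=0.7$ and $\phi_q(\frac{19}{47})=0.3$. Call a prior \emph{safe} if its largest entry occurs at least twice and lies outside $I$. No reports yield detection from a safe prior. Indeed, if that entry is below $I$, all posteriors are below $0.7$. If it is above $I$, two posteriors exceed $0.3$. The initial prior is safe.

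For $M>0$, let $\pi^M(y)$ be proportional to $M^{y_1}$ for $y\in\{-1,0,1\}^2$. After restriction and renormalization, it sends the target from any area to $a$ with probability proportional to $M^{a_1}$. Let $x$ be the average of the last posterior. If $x\notin I$, the target plays $M=1$, and \eqref{eq_predict} gives the safe prior $(x,x,x,x)$. If $x\in I$, it plays $M=19$, and the prior is
$$(1.9x,\ 1.9x,\ 0.1x,\ 0.1x).$$
This prior is safe as well, because $\frac{19}{47}<0.42<1.9x<0.77$. All beliefs stay in $(0,1)$, and $\tau=\infty$ for every search strategy and every sequence of reports.
\hfill$\square$

In this same game, Theorem~\ref{thm_homo} shows that the equalizing target, which always plays $M=1$, is detected a.s. Thus maximizing the entropy of the next prior is not the best way to avoid detection.

\subsection{Failure under Rare Coverage}

One could instead read the criterion as a statement about searchers who always equalize their prior. Under this reading, the given strategy can still fail.

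\begin{proposition}\label{prop_drift}
Theorem~\ref{thm_homo}(ii) is false if the condition on $\rho_t$ is removed from Assumption~\ref{as3}.
\end{proposition}

\noindent\textbf{Proof.}
Take a $1\times3$ grid and two searchers of sensing radius $0$ and mobility $1$. Independently at each step, they leave area $1$, $2$ or $3$ unsearched with probabilities $0.01$, $0.01$ and $0.98$. Assumption~\ref{as2} holds with $C=2$, $\lambda=1$ and $\rho=0.02$. Let $p_d=1$, $p_f=1/200$ and $\delta=1/3$. Then $L=1/101$, and \eqref{eq_crit} holds with $\alpha>h(\rho/C)$.

Let the target stay in area $3$, and let every initial belief equal $x_0\in(0,L)$. If $j_t$ reports are positive at time $t$, then $\mathbb E[j_t|\mathcal F_{t-1}]\leq0.03$ and $x_{t+1}\leq(1+200j_t)x_t/3$. For $j\in\{0,1,2\}$ we have $\sqrt{1+200j}\leq1+14j$. Since $1.42<\sqrt3$, the process $\sqrt{x_t}$ is a nonnegative supermartingale. Detection requires $x_t\geq L$, so the maximal inequality \cite{Durrett} gives $\mathbb P(\tau<\infty)\leq\sqrt{x_0/L}<1$.
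\hfill$\square$

Here the expected drift of $x_t$ is positive near $0$. The sign of that drift, which is the quantity computed in \cite{ZLL}, therefore does not imply recurrence.

\section{Conclusions}\label{sec-con}

The homogeneous criterion of \cite{ZLL} is false for general targets. For initial beliefs in $(0,1)$, it holds under its original inequalities against the equalizing target. The reason is that the growth factors of the belief at both endpoints are likelihood ratios, so the belief keeps returning to a compact set from which finitely many reports lead to detection. A criterion for all targets must also rule out strategies that keep the two largest beliefs tied, as in Proposition~\ref{prop_false}.

\end{document}
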